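# One or Exponentially Many: Local Minima of Linear Networks near the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with a bottleneck has no bad local minima under the square loss, although it can have them under other convex losses. We study how much of this guarantee survives an arbitrarily small quadratic perturbation of the loss. For networks that represent $m\times n$ matrices of rank at most $r$, with $r<m\le n$, we prove a dichotomy. If the $r$-th and $(r+1)$-th singular values of the target differ, all nearby losses have one local minimum. If they coincide, there are arbitrarily close losses with exponentially many local minima, even when the unperturbed minimizers form a single circle. For fixed $m$ and $r$, the attainable number has order exactly $n^{r(m-r)}$, which is also the worst case over all strictly convex quadratic losses. We determine this worst case for all $m,n,r$, up to a constant in the exponent.

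## 1 Introduction

Linear networks are the standard example of a non-convex model without bad local minima. Trager, Kohn & Bruna (2020) traced this property to two sources. Without a bottleneck, the functional space is a vector space, and every smooth convex loss is benign. With a bottleneck, it is the determinantal variety $\mathcal M_r$ of matrices of rank at most $r$, and the square loss is benign because of the Eckart–Young Theorem. They argued that the second mechanism is fragile, since a generic infinitesimal change of the norm increases the number of complex critical points. In experiments with random norms on $3\times3$ matrices, they also found up to four local minima.

These observations leave open how many *local minima* an *infinitesimal* perturbation can create. Their picture of a circle deforming into an ellipse suggests a small number. In the least degenerate case of non-uniqueness, the best rank-$r$ approximations of the target do form a circle. A non-constant quadratic function has at most two local minima on a circle, so first-order perturbation theory predicts two.

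We show that the true number is exponential. Each entry of a low-rank matrix is a sum of products of its factors. A small quadratic term can therefore tie one factor to a product of others, and long chains of these ties generate polynomials of very high degree.

**Related work.** The absence of bad minima is due to Baldi & Hornik (1989) and Kawaguchi (2016) for the square loss, and to Laurent & von Brecht (2018) for networks without a bottleneck. Uschmajew & Vandereycken (2020) and Ha et al. (2020) give guarantees for well-conditioned losses. The uniqueness half of our dichotomy uses an argument of the same kind and is included for completeness. Complex critical points are counted by Euclidean distance (ED) degrees (Draisma et al., 2016), whose dependence on the norm is studied by Kozhasov et al. (2023).

The closest lower bound we know is that of Yalcin et al. (2021), who construct symmetric $n\times n$ completion problems with $2^{n-2r}-1$ classes of bad minima. Their losses ignore some entries, so they are far from the square loss, and their exponent is linear in $n$. Ours reaches order $n^2$ arbitrarily close to the square loss. Arjevani et al. (2025) find exponentially many critical points for quadratic networks with non-Gaussian data. Rey (2013) conjectured that entrywise weighted low-rank approximation has at most $\min(m,n)$ locally optimal solutions. Our bounds disprove this.

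**Table 1:** Largest number of strict local minima on $\mathcal M_r$.

| regime | near the square loss, $\sigma_r>\sigma_{r+1}$ | near the square loss, $\sigma_r=\sigma_{r+1}$ | all quadratic losses |
|---|---|---|---|
| $m,r$ fixed | $1$ | $\Theta(n^{r(m-r)})$ | $\Theta(n^{r(m-r)})$ |
| $n\ge m^8$ | $1$ | $n^{\Theta(r(m-r))}$ | $n^{\Theta(r(m-r))}$ |
| $n=m$, $r$ fixed | $1$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |
| $n=m$ | $1$ | at least $2^{m/6}$, and $2^{\Theta(r(m-r))}$ for the target $I$ | $2^{\Theta(r(m-r))}$ |

**Main contributions.**

- We show that, for every target, nearby quadratic losses either all have one local minimum or can have exponentially many.
- We prove matching upper bounds in the regimes indicated in Table 1.
- We show that the worst case over all quadratic losses is $\exp\Theta\big(r(m-r)\log(2n/m)\big)$.
- We show that, when $n$ is large, small quadratic perturbations realize exactly any sufficiently small multiple of a given polynomial perturbation of the landscape over column spaces.

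**Notation.** Throughout, $1\le r<m\le n$, $s=m-r$ and $M=\max(r,s)$. We write $\|\cdot\|$ for the Frobenius norm, $\oplus$ for block diagonal sums, and $\phi=(1+\sqrt5)/2$. A solution of a square system is *nondegenerate* if the Jacobian is invertible there. Such solutions survive $C^1$-small perturbations of the system.

## 2 Preliminaries

### 2.1 Linear networks and quadratic losses

A linear network with narrowest width $r$ has loss $\ell\circ\mu$, where $\mu(W_h,\dots,W_1)=W_h\cdots W_1$ has image $\mathcal M_r\subset\mathbb R^{m\times n}$. If $XX^T$ is invertible, the substitution $W\mapsto W(XX^T)^{1/2}$ turns $\|WX-Y\|^2$, up to a constant, into the *square loss*
$$h_Q(W)=\|W-Q\|^2,\qquad Q=YX^T(XX^T)^{-1/2}.$$
The assumption $m\le n$ is harmless, by transposition. A *quadratic loss* is any polynomial of degree two in $W$ with positive definite quadratic part. We compare losses by their coefficients.

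**Definition 1.** Let $N(\ell)$ be the number of strict local minima of $\ell|_{\mathcal M_r}$. With $\ell$ ranging over quadratic losses, set
$$\nu(Q)=\limsup_{\ell\to h_Q}N(\ell),\qquad N_{\max}=\sup_\ell N(\ell).$$

The function $\nu$ is upper semicontinuous. It is invariant under nonzero scalings and under orthogonal transformations on either side. We therefore take $Q=[\Sigma\mid0]$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ has non-increasing, nonnegative entries.

We say that $Q$ is *tied* if $\sigma_r=\sigma_{r+1}$. Its *multiplicities* $a$ and $b$ are the numbers of occurrences of this value among $\sigma_1,\dots,\sigma_r$ and among $\sigma_{r+1},\dots,\sigma_m$. The tie is *simple* if $a=b=1$, $\sigma_r=1$ and $\sigma_m>0$. Every tied target is a limit of multiples of simply tied ones. Hence a lower bound on $\nu$ for all simple ties holds for all ties.

### 2.2 Determinantal varieties

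Let $R=-\frac12\nabla\ell(W)$. A matrix $W$ of rank $r$ is critical for $\ell|_{\mathcal M_r}$ if and only if
$$W^TR=0,\qquad RW^T=0.\tag{1}$$
At a local minimum of smaller rank we have $R=0$, since all rank-one directions are feasible.

Suppose $\sigma_r>0$. By the Eckart–Young Theorem, the set $S$ of minimizers of $h_Q|_{\mathcal M_r}$ is a point unless $Q$ is tied. For tied $Q$, it consists of the matrices $\operatorname{diag}(\sigma_1,\dots,\sigma_{r-a})\oplus\sigma_r\Pi\oplus0$, where $\Pi$ is an orthogonal projector of rank $a$ on $\mathbb R^{a+b}$.

Put $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. In the chart $\left[\begin{smallmatrix}\Sigma_1+A&B\\ C&C(\Sigma_1+A)^{-1}B\end{smallmatrix}\right]$, the second-order part of $h_Q$ is
$$\|A\|^2+\|B\|^2+\|C\|^2-2\sum_{i\le r,\ j\le s}\frac{\sigma_{r+j}}{\sigma_i}B_{ij}C_{ji}.\tag{2}$$
Without a tie, this form is positive definite. For a simple tie, $S$ is a circle, and the Hessian at each of its points is positive semidefinite with one-dimensional kernel.

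For $Z\in\mathbb R^{s\times r}$, we write $U_Z=\left[\begin{smallmatrix}I\\ Z\end{smallmatrix}\right]$ and $U_Z^\perp=\left[\begin{smallmatrix}-Z^T\\ I\end{smallmatrix}\right]$. Their column spaces are orthogonal complements. The projector onto the first is $P_Z=U_Z(I+Z^TZ)^{-1}U_Z^T$. The map $(Z,V)\mapsto U_ZV$, with $V\in\mathbb R^{r\times n}$ of rank $r$, is a chart of $\mathcal M_r$.

## 3 Main results

We state the results here and prove them in the appendix.

### 3.1 The dichotomy

**Theorem 2.** *If $\sigma_r>\sigma_{r+1}$, then every quadratic loss sufficiently close to $h_Q$ has exactly one local minimum on $\mathcal M_r$. If $Q$ is tied, with multiplicities $a,b$, then:*

1. *$\nu(Q)\ge\max\{\phi,\lfloor n/m\rfloor\}^{\lceil M/2\rceil}\ge2^{m/6}$;*
2. *$\nu(Q)\ge\lfloor c\,n/m^7\rfloor^{rs}$, for an absolute constant $c>0$;*
3. *$\nu(Q)\ge2^{ab/10}$.*

For the first bound, we bend the circle $S$ into a nearby curve along which the loss is still exactly constant. Some matrix entries oscillate along this curve with tiny amplitude and exponentially large frequency. Penalizing a linear form in those entries creates a local minimum at each of its zeros.

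**Example 3.** Let $m=n=100$ and $r=1$, and let $Q$ be any matrix whose two largest singular values agree. The proof of the first bound gives $\nu(Q)\ge2F_{52}-2>6\cdot10^{10}$, where $F_k$ is the $k$-th Fibonacci number. If the two singular values differ, then $\nu(Q)=1$.

### 3.2 Comparison with arbitrary quadratic losses

**Theorem 4.** *For all $m,n,r$,*
$$\max\Big\{2^{1/10},\Big\lfloor\frac n{m-1}\Big\rfloor\Big\}^{rs}\le N_{\max}\le\Big(\frac{33\,n}{m}\Big)^{rs}.$$
*In particular, $\log N_{\max}=\Theta(rs\log(2n/m))$. There is an entrywise weighted loss $\sum w_{ij}(W_{ij}-q_{ij})^2$, with all $w_{ij}>0$, that has at least $\lfloor n/(m-1)\rfloor^{rs}$ strict local minima.*

The last statement contradicts Rey's conjecture already for $2\times3$ matrices. Since $\nu(Q)\le N_{\max}$, comparing the two theorems gives the following.

**Corollary 5.** *Let $Q$ be tied. For fixed $m$ and $r$, both $\nu(Q)$ and $N_{\max}$ are $\Theta(n^{rs})$. Moreover, $\log\nu(Q)=\Theta(\log N_{\max})$ in each of these regimes:*

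- *$\min(r,s)$ is bounded;*
- *$n\ge m^8$;*
- *$n/m$ is bounded and all singular values of $Q$ are equal.*

The last regime includes autoencoders on whitened data, where $Q=I$. In all three, requiring the loss to be arbitrarily close to $h_Q$ changes the worst case only by a constant in the exponent.

### 3.3 Realizing polynomial landscapes

Following the variable projection method (Golub & Pereyra, 1973), define the *reduced loss*
$$\bar\ell(P)=\min\{\ell(W): PW=W\}$$
on orthogonal projectors $P$ of rank $r$ in $\mathbb R^m$. A *branching program* of size $k$ is a strictly upper triangular $k\times k$ matrix $A(P)$ of affine functions of $P$. It computes the polynomial $[(I-A(P))^{-1}]_{1k}$, which is a weighted sum over paths from $1$ to $k$. Every polynomial has such a program.

**Theorem 6.** *Let $g$ have a branching program of size $k$, and let $n\ge(2k+1)m$. For all small $\tau>0$ there is a quadratic loss $\ell$ with*
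$$\bar\ell=\bar h_Q+\tau g.$$
*The difference $\ell-h_Q$ does not involve the first $m$ columns of $W$, and its coefficients are $O(\tau^{1/k})$. For fixed dimensions, this holds uniformly over programs with bounded coefficients.*

The identity has no error term. We need this for the second bound in Theorem 2, whose minima are much shallower than the perturbation itself.

### 3.4 Application to linear networks

Our bounds also hold in the setting of Trager et al. (2020), where the target is fixed and only the norm changes.

**Proposition 7.** *Let $Q$ have rank $m$. Every neighborhood of the identity in $\mathrm{GL}(\mathbb R^{m\times n})$ contains a nonempty open set of maps $\varphi$ for which $\ell(W)=\|\varphi(W-Q)\|^2$ has at least $\nu(Q)-1$ non-global local minima on $\mathcal M_r$. For every architecture with narrowest width $r$, all factorizations of these matrices are non-global local minima of $\ell\circ\mu$.*

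These minima represent distinct linear maps of rank $r$. They are pure critical points in the terminology of Trager et al., and their number owes nothing to symmetries of the parameterization.

## 4 Conclusions

The benign landscape of the square loss extends to all nearby quadratic losses when the target has a singular value gap at $r$. Without the gap, it can fail on an exponential scale, and in several regimes about as badly as for any quadratic loss.

Our results count minima and give no lower bound on their depth, so they do not show that gradient methods fail in practice. They also leave one range open. For example, when $n=m=2r$ and the tie is simple, we only know that $\log\nu(Q)$ lies between constant multiples of $m$ and $m^2$.

## A Appendix

### A.1 Proof of Theorem 2: targets with a gap

Let $W$ be a local minimum of $\ell|_{\mathcal M_r}$, let $R=-\frac12\nabla\ell(W)$, and let $\Lambda$ be the largest eigenvalue of the quadratic part of $\ell$. We claim that
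$$\|R\|_{\rm op}\le\Lambda\,\sigma_r(W).\tag{3}$$
We may assume $R\neq0$, so $W$ has rank $r$. Let $(u,v)$ be a singular pair of $W$ for $\sigma=\sigma_r(W)$, and let $(u',v')$ be a top singular pair of $R$. The path
$$W+\sigma\big[(u+tu')(v+tv')^T-uv^T\big]$$
stays in $\mathcal M_r$. By (1), the loss increases along it by at most $2\sigma t^2(\Lambda\sigma-\|R\|_{\rm op})+O(t^4)$. This proves (3).

Now let $\ell_j\to h_Q$, and let $W_j$ be a local minimum of $\ell_j|_{\mathcal M_r}$. The sequence is bounded because $\langle\nabla\ell_j(W_j),W_j\rangle=0$. Any limit point $W$ satisfies (1) and (3), with $R=Q-W$ and $\Lambda=1$. Hence $W$ is a truncated singular value decomposition of $Q$.

When $\sigma_r>\sigma_{r+1}$, this truncation is unique and (2) is positive definite. For large $j$, all local minima therefore lie in a fixed coordinate ball on which $\ell_j$ is strictly convex. There is thus at most one, and a global minimum exists. ∎

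### A.2 Proof of Theorem 2: the first bound

Consider a word with $K$ letters $\mathsf u$ and $K'$ letters $\mathsf v$. Start from $(\alpha,\beta)=(1,1)$ and read the word from left to right. The letter $\mathsf u$ replaces $\alpha$ by $\alpha+\beta+1$, and the letter $\mathsf v$ replaces $\beta$ by $\alpha+\beta+1$. The *frequency* $\omega$ of the word is the final value of $\alpha+\beta$.

**Lemma 8.** *Let $B\in\mathbb R^{p\times q}$ be diagonal, with $2K\le p$ and $2K+2K'\le q$. For small $\varepsilon>0$, there are quadratic losses $\ell_\varepsilon\to h_{I_2\oplus B}$ and smooth closed curves $\Gamma_\varepsilon$ of critical points of $\ell_\varepsilon|_{\mathcal M_1}$ such that:*

- *the curves converge to $\{\Pi\oplus0\}$, where $\Pi$ ranges over the rank-one orthogonal projectors of $\mathbb R^2$;*
- *some linear form has $\omega$ simple zeros on $\Gamma_\varepsilon$.*

*Proof.* Write a rank-one matrix as $W=uv^T$, with $u=(u_0,z)$, $v=(v_0,w)$ and $u_0,v_0\in\mathbb R^2=\mathbb C$. Pair coordinates $1,\dots,2K$ of $z$ into complex variables $u_1,\dots,u_K$. Pair coordinates $2K+1,\dots,2K+2K'$ of $w$ into $v_1,\dots,v_{K'}$. Any real-bilinear expression in $(u,v)$ is a linear function of $W$, and we use it as such on all matrices.

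*The curve.* Starting with $u_0,v_0$, let each letter of the word introduce the next variable of its type. When $u_i$ is introduced, let $\lambda_i$ be $\varepsilon$ times the product of the most recent earlier $u$-variable and the most recent earlier $v$-variable. Define $\kappa_j$ in the same way when $v_j$ is introduced. These are linear functions of $W$.

Let $\Gamma_\varepsilon$ be given recursively by
$$u_0=v_0=e^{\mathrm i\theta},\qquad u_i=\lambda_iu_0,\qquad v_j=\kappa_jv_0,$$
with all unpaired coordinates zero. Each complex variable is a positive constant times $e^{\mathrm ik\theta}$, where the odd integer $k$ follows the recursion for $(\alpha,\beta)$. Thus $x=|z|^2$ and $y=|w|^2$ are constant along the curve, and are $O(\varepsilon^2)$.

The upper left block of $W$ is the projector onto $e^{\mathrm i\theta}$, so $\Gamma_\varepsilon$ is an embedded copy of $\mathbb R/\pi\mathbb Z$ with the stated limit. On it, $\operatorname{Im}(u_Kv_{K'})$ is a positive multiple of $\sin\omega\theta$, which has $\omega$ simple zeros.

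*The loss.* Let $\hat z$ have the entry $\lambda_iu_0$ in the position of $u_i$ and zeros in the unpaired positions. Define $\hat w$ similarly from $\kappa_jv_0$. Since $B$ is diagonal, $\hat z^TB\hat w=0$. Set
$$E_1=\sum_{i\ge1}\big(|u_i\bar v_0-\lambda_i|^2-|u_i\bar v_0|^2\big),\qquad E_2=\sum_{j\ge1}\big(|\bar u_0v_j-\kappa_j|^2-|\bar u_0v_j|^2\big),$$
$$E_3=\hat z^TBw+z^TB\hat w.$$
Each is a sum of products of two bilinear expressions, hence a quadratic form in $W$, with coefficients $O(\varepsilon)$. Using the constants $x,y$, define
$$\ell_\varepsilon=h_{I_2\oplus B}+2xy\operatorname{Re}(u_0\bar v_0)+(1+y)E_1+(1+x)E_2+2E_3 .$$

*Criticality.* Put $X_0=|u_0|^2|v_0|^2$, $X_1=|z|^2|v_0|^2$ and $X_2=|u_0|^2|w|^2$. On $\mathcal M_1$ near the curve,
$$h_{I_2\oplus B}=\text{const}+X_0+X_1+X_2+\frac{X_1X_2}{X_0}-2\operatorname{Re}(u_0\bar v_0)-2z^TBw.$$
Along the curve $(X_0,X_1,X_2)=(1,x,y)$, so $X_1X_2/X_0$ has the same differential there as $yX_1+xX_2-xyX_0$. Therefore $\ell_\varepsilon|_{\mathcal M_1}$ has the same differential along the curve as
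$$(1-xy)|u_0\bar v_0-1|^2+(1+y)(X_1+E_1)+(1+x)(X_2+E_2)-2(z-\hat z)^TB(w-\hat w).$$
Here $X_1+E_1$ is the sum of the terms $|u_i\bar v_0-\lambda_i|^2$ and of $|v_0|^2z_k^2$ over the unpaired coordinates. The term $X_2+E_2$ is analogous. Every term is thus a sum of products of two functions that vanish on the curve, so the differential is zero. ∎

We now prove the first bound. We may assume that the tie is simple.

*A critical curve of rank $r$.* Let $t=\min(r,s)$. After permuting rows and columns, $Q=\Sigma'\oplus I_2\oplus B$. Here $\Sigma'$ has size $t-1$, and holds the singular values above $1$ if $r\le s$ and those below $1$ otherwise. The block $B$ has $p=M-1$ rows and $q=M-1+n-m$ columns.

Add the perturbation from Lemma 8 to $h_Q$, acting on the lower right block. By (1), the resulting loss $\ell$ is critical on $\mathcal M_t$ along $\Sigma'\oplus\Gamma_\varepsilon$. If $r\le s$, this curve lies in $\mathcal M_r$ and converges to $S$.

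If $r>s$, we pass to residuals. Write $\ell(W)=\langle W-Q',H(W-Q')\rangle+\text{const}$, where $H\to I$ is self-adjoint and $Q'\to Q$. Put
$$R=H(Q'-W),\qquad \ell'(R)=\langle R-HQ',H^{-1}(R-HQ')\rangle .$$
Then $\ell'\to h_Q$, $R=-\frac12\nabla\ell(W)$ and $W=-\frac12\nabla\ell'(R)$. Along the curve, (1) gives $\operatorname{rk}R\le m-s=r$. The matrices $R$ converge to $S$, so their rank is exactly $r$. As (1) is symmetric in $W$ and $R$, they are critical for $\ell'|_{\mathcal M_r}$.

In both cases we have a loss tending to $h_Q$, a curve of critical points on $\mathcal M_r$ tending to $S$, and an affine function $\psi$ with $\omega$ simple zeros on that curve.

*From zeros to minima.* By (2) and compactness, for small $\varepsilon$ the Hessian at every point of the curve has at least $\dim\mathcal M_r-1$ positive eigenvalues. The tangent to a curve of critical points lies in the kernel. So the Hessian is positive semidefinite with exactly this kernel. For any $\eta>0$, adding $\eta\psi^2$ makes each simple zero of $\psi$ a nondegenerate local minimum. Hence $\nu(Q)\ge\omega$.

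*Choosing the word.* Let $J=\lceil M/2\rceil$. The alternating word of length $J-1$ satisfies the size conditions of Lemma 8. The numbers $\alpha+1$ and $\beta+1$ follow the Fibonacci recursion from $(2,2)$, so
$$\omega=2F_{J+2}-2\ge F_{J+2}\ge\phi^J.$$

For $d=\lfloor n/m\rfloor$, take instead $(\mathsf v^{d-1}\mathsf u)^{J-1}\mathsf v^{d-1}$. Again $2K=2J-2\le p$. Since $2J\le M+1\le m$, we also have
$$2K+2K'=2dJ-2\le(M+1)\frac nm-2\le q.$$
After each block $\mathsf v^{d-1}$ we have $\alpha+\beta\ge d\alpha$, so $\omega\ge d^J$. Finally, $J\ge m/4$ and $\phi^{1/4}>2^{1/6}$. ∎

### A.3 Proof of Theorem 6

We express the reduced loss through the inverse of a symmetric pencil. Encoding a polynomial in this way is standard in realization theory (see Helton et al., 2006). What we need to show is that a small perturbation suffices.

Let $A(P)$ compute $g$, and set $\varepsilon=\tau^{1/k}$. Since $\operatorname{tr}P=r$, we may take the entries of $A$ to be linear. Replace $A_{ij}$ by $\varepsilon^{j-i-1}A_{ij}$. The coefficients remain bounded, and now
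$$[(I-\varepsilon A(P))^{-1}]_{1k}=\varepsilon^{k-1}g(P).$$

Let $\tilde A=\left[\begin{smallmatrix}0&A\\ A^T&0\end{smallmatrix}\right]$. For $\xi\in\mathbb R^{2k}$ and $y\in\mathbb R^m$, the expression
$$\frac\gamma r|\xi|^2|y|^2-\xi^T\tilde A(yy^T)\xi$$
is a quadratic form on $\mathbb R^{2km}$ evaluated at $\xi\otimes y$. This form is positive definite when the constant $\gamma$ is large. Taking its square root writes the expression as $|F(\xi)^Ty|^2$, for a linear map $F:\mathbb R^{2k}\to\mathbb R^{m\times2km}$. Both $\gamma$ and $F$ can be chosen uniformly bounded. Summing over an orthonormal basis $y$ of the range of $P$ gives
$$\|PF(\xi)\|^2=\xi^TC(P)\xi,\qquad C(P)=\gamma I-\tilde A(P)\succ0.\tag{4}$$

Let $W'$ consist of the $2km$ columns of $W$ after the first $m$, and let $F^*$ be the adjoint of $F$. Set
$$D=\Big(\varepsilon^{-1}\begin{bmatrix}0&I\\ I&0\end{bmatrix}-\gamma I\Big)^{-1},\qquad \zeta=\begin{bmatrix}e_k/2\\ e_1\end{bmatrix},$$
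$$\ell(W)=h_Q(W)+(F^*W'-\zeta)^TD\,(F^*W'-\zeta).$$
The matrix $D$ is indefinite, but it is $O(\varepsilon)$. Thus $\ell$ is a quadratic loss within $O(\varepsilon)$ of $h_Q$.

By (4), the minimum of $\|W'\|^2$ subject to $PW'=W'$ and $F^*W'=o$ is $o^TC^{-1}o$. Therefore
$$\bar\ell-\bar h_Q=\min_o\big[o^TC^{-1}o+(o-\zeta)^TD(o-\zeta)\big]=\zeta^T(C+D^{-1})^{-1}\zeta.$$
The multiples of the identity cancel in
$$C+D^{-1}=\varepsilon^{-1}\begin{bmatrix}0&I-\varepsilon A\\ (I-\varepsilon A)^T&0\end{bmatrix}.$$
Hence $\bar\ell-\bar h_Q=\varepsilon[(I-\varepsilon A)^{-1}]_{1k}=\tau g$. ∎

### A.4 Proof of Theorem 2: the second bound

Assume that the tie is simple, and fix $d\ge1$. Let
$$D_+=\operatorname{diag}(\sigma_i^2-1)_{i\le r},\qquad D_-=\operatorname{diag}(1-\sigma_j^2)_{j>r}.$$
Their diagonal entries are positive, except that the last entry of $D_+$ and the first of $D_-$ vanish. For $G\in\mathbb R^{s\times r}$, define
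$$f(P,G)=\operatorname{tr}\big(D_+U_G^T(I-P)U_G\big)+\operatorname{tr}\big(D_-(U_G^\perp)^TP\,U_G^\perp\big)\ge0 .$$
From $\operatorname{tr}P=r$ we get $f(P,0)=\bar h_Q(P)-\sum_{j>r}\sigma_j^2$. Moreover, $f(P_Z,G)=0$ exactly when $Z$ and $G$ share their first $r-1$ columns and their last $s-1$ rows. That is, they agree outside the entry $(1,r)$.

Let $\rho=rs$, and list the entries of $Z$ as $z_1=Z_{1r},z_2,\dots,z_\rho$. For $P=P_Z$, the left blocks of $P$ satisfy $ZP_{11}=P_{21}$. Put $\Delta=\det P_{11}=\det(I+Z^TZ)^{-1}$. By Cramer's rule, for each constant $t$, the function $\Delta\cdot(z_i-t)$ is an $r\times r$ determinant whose entries are linear in $P$.

Let $T_d$ be the Chebyshev polynomial, with roots $t_1,\dots,t_d$. Set $\tau_1=\tau$ and $\tau_{i+1}=\tau_i^{d+1}$, and define polynomials in $P$ by
$$g_i=2^{d-1}\prod_{j=1}^d\Delta\cdot(z_i-\tau_it_j)=\Delta^d\,\tau_i^d\,T_d(z_i/\tau_i).$$
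Let $G(P)$ have entries $0,\tau_1g_1,\dots,\tau_{\rho-1}g_{\rho-1}$, listed in the same order as those of $Z$. Put
$$\Phi(P)=f(P,G(P))+\tau g_\rho(P)^2\ge0 .$$

*Zeros of $\Phi$.* In the variables $x_i=z_i/\tau_i$, the equation $\Phi(P_Z)=0$ becomes
$$x_{i+1}=\Delta^dT_d(x_i)\quad(i<\rho),\qquad T_d(x_\rho)=0.$$
As $\tau\to0$, we have $\Delta\to1$ in $C^1$ on bounded sets of $x$. Each point of $(-1,1)$ has $d$ simple preimages under $T_d$, all in $(-1,1)$. The limiting system therefore has $d^\rho$ nondegenerate real solutions. So $\Phi$ has at least $d^\rho$ isolated zeros for small $\tau$.

*Realizing $\Phi$.* The $r\times r$ determinant has a branching program of size $O(r^3)$ (Mahajan & Vinay, 1997). Sums and products are computed by joining programs in parallel and in series, which at most adds their sizes. Thus each $g_i$ has a program of size $O(dm^3)$.

The difference $f(P,G)-f(P,0)$ is a sum of $O(m^3)$ terms, each an affine function of $P$ times one or two entries of $G$. Hence $\Phi-f(\cdot,0)=\tau g$, where $g$ has a program of size $k=O(dm^6)$. This size is independent of $\tau$, and the coefficients stay bounded as $\tau\to0$.

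For a suitable absolute constant $c$, the condition $d\le cn/m^7$ implies $n\ge(2k+1)m$. Theorem 6 then gives losses $\ell\to h_Q$ with $\bar\ell=\Phi+\text{const}$.

Let $P$ be an isolated zero of $\Phi$, and let $W$ be the unique minimizer of $\ell$ subject to $PW=W$. Its first $m$ columns are $P\Sigma$, so $W$ has rank $r$ and determines $P$. The column projector is continuous on matrices of rank $r$, so $W$ is a strict local minimum on $\mathcal M_r$. Thus $\nu(Q)\ge d^{rs}$. ∎

### A.5 Proof of Theorem 2: the third bound

We use the scaling by which Strassen (1987) degenerates a matrix product into independent scalar products. For matrices $X=(x_{il})$ and $Y=(y_{lj})$ with integer indices, put $X_t=(t^{2il}x_{il})$ and $Y_t=(t^{l^2-2lj}y_{lj})$. As $t\to0^+$,
$$t^{(i-j)^2}(X_tY_t)_{ij}=\sum_l t^{(i+l-j)^2}x_{il}y_{lj}\ \longrightarrow\ x_{i,j-i}\,y_{j-i,j}.\tag{5}$$
Entries with indices out of range are read as zero.

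By semicontinuity we may assume $\sigma_r>0$. Suppose some affine functions have $N$ isolated common zeros on $S$. Adding a small positive multiple of the sum of their squares to $h_Q$ makes these zeros strict local minima. It therefore suffices to find affine equations with $2^{ab/10}$ isolated solutions among the rank-$a$ projectors $\Pi$ of $\mathbb R^{a+b}$.

Replacing $\Pi$ by $I-\Pi$, we assume $a\le b$. The case $b=1$ follows from the first bound, so let $b\ge2$. Set $p=\lceil a/2\rceil$ and $q=\lfloor(b+1-p)/2\rfloor$. Then $2q+p-1\le b$. Also $q$ is an integer at least $(b-1)/4$, so $q\ge b/5$ and $pq\ge ab/10$.

Given $X\in\mathbb R^{q\times p}$, let $y_{lj}=x_{j-l,l}$ for $1\le l\le p$ and $2\le j\le p+q$. Stack $X_t$ above $Y_t^T$, and pad with zeros to obtain $Z\in\mathbb R^{b\times a}$. These matrices $Z$ form a subspace cut out by $ab-pq$ independent linear equations. On it, $X_tY_t$ is a block of $ZZ^T$.

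Impose also the $pq$ equations $t^{l^2}(X_tY_t)_{i,i+l}=1$, written in terms of that block. By (5), they tend to $x_{il}^2=1$. For a small fixed $t$, we obtain $ab$ equations, affine in $(Z,ZZ^T)$, with at least $2^{pq}$ nondegenerate real solutions.

The projector $\Pi$ onto the graph of $\delta Z$ has lower blocks
$$\Pi_{21}=\delta Z+O(\delta^3),\qquad \Pi_{22}=\delta^2ZZ^T+O(\delta^4),$$
where the estimates hold in $C^1$ on bounded sets. Substitute $\Pi_{21}/\delta$ for $Z$ and $\Pi_{22}/\delta^2$ for $ZZ^T$. The equations become affine in $\Pi$, and the $2^{pq}$ solutions persist for small $\delta$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Choose $N$ strict local minima of a quadratic loss. Surround them by disjoint closed balls, in each of which the center is the only minimizer on $\mathcal M_r$. After any sufficiently small perturbation, each ball still contains a local minimum in its interior.

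Add a small generic linear function, and call the result $\ell$. Its unconstrained minimizer has rank $m$, so all its local minima on $\mathcal M_r$ have rank $r$. They are nondegenerate by Sard's theorem. After a generic orthogonal change of rows, the $N$ minima lie in the chart $U_ZV$.

Let $\ell^*$ be the convex conjugate of $\ell$, which is again a quadratic loss. Duality for minimization over a subspace gives
$$\min_{V\in\mathbb R^{r\times n}}\ell(U_ZV)=-\min_{V'\in\mathbb R^{s\times n}}\ell^*(U_Z^\perp V').$$
Both inner problems have positive definite Hessians. By taking Schur complements, the nondegenerate critical points of $\ell(U_ZV)$ correspond bijectively to those of this function of $Z$, and hence to those of $\ell^*(U_Z^\perp V')$.

Use whichever of the two polynomials has fewer variables. It has degree at most two in $\rho=rs$ variables, and degree at most two in $k=n\min(r,s)$ others. Its gradient consists of $\rho$ polynomials of bidegree at most $(1,2)$ and $k$ of bidegree at most $(2,1)$.

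The multihomogeneous Bézout theorem (Morgan & Sommese, 1987) bounds the number of isolated solutions of a square system on $\mathbb C^\rho\times\mathbb C^k$, with bidegrees at most $(d_i,e_i)$, by the coefficient of $x^\rho y^k$ in $\prod_i(d_ix+e_iy)$. Since $k/\rho=n/M\le2n/m$, it gives
$$N\le\sum_j4^j\binom\rho j\binom kj\le4^\rho\binom{\rho+k}{\rho}\le\Big(4e\Big(1+\frac{2n}m\Big)\Big)^\rho\le\Big(\frac{33n}m\Big)^\rho .$$

*Lower bounds.* The third bound of Theorem 2, applied to $Q=[I\mid0]$, gives $N_{\max}\ge2^{rs/10}$.

For the weighted example, let $d=\lfloor n/(m-1)\rfloor$. Index the columns by pairs $(j,k)$, with $2\le j\le m$ and $1\le k\le d_j$, where every $d_j\ge d$. Write $W=U_{Z_t}V_t$, scaling $Z$ like $X$ and $V$ like $Y$ in (5), with $j$ as the column index.

Let $\tilde W$ be the entrywise rescaling of $W$ whose top block is $V$ and whose bottom entries are the left sides of (5). For a constant $\gamma>1$, consider
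$$\sum_{j,k}\Big[\sum_{l\le r}\big(\tilde W_{l,(j,k)}-1\big)^2+\sum_{i\le s}\big(\gamma^k\tilde W_{r+i,(j,k)}-1\big)^2\Big].$$
For $t>0$, this is an entrywise weighted loss in $W$ with positive weights.

As $t\to0$, it converges coefficientwise to a polynomial in $(Z,V)$. The limit is a constant plus a sum of functions of disjoint sets of variables. Each entry $z=Z_{il}$ contributes
$$\sum_{k=1}^{d_{i+l}}\big[(v_k-1)^2+(\gamma^kzv_k-1)^2\big],\qquad v_k=V_{l,(i+l,k)},$$
and each remaining entry $v$ of $V$ contributes $(v-1)^2$.

Minimizing the displayed sum over the $v_k$, at $z=e^y$, gives $\sum_k[1-\operatorname{sech}(y+k\log\gamma)]$. For large fixed $\gamma$, this function has a nondegenerate local minimum near each $y=-k\log\gamma$. The limit polynomial therefore has at least $d^{rs}$ nondegenerate local minima, and they persist for small $t>0$.

At each of them $V_t$ has rank $r$. Otherwise $W$ would be constant along a line in $Z$, contradicting nondegeneracy. They are thus distinct strict local minima on $\mathcal M_r$. ∎

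### A.7 Proof of Proposition 7

Let $N=\nu(Q)$. Take a loss close to $h_Q$ with strict local minima $W^{(1)},\dots,W^{(N)}$, of which $W^{(1)}$ has the least value. Choose balls as in A.6, and add $\eta\|W-W^{(1)}\|^2$ with $\eta>0$ small. The minimum over each ball in $\mathcal M_r$ is attained only in its interior. For every ball except the first, it exceeds the value at $W^{(1)}$. These conditions are open, and they give $N-1$ non-global local minima.

Up to a constant, the new loss is $\|\varphi'(W-Q')\|^2$, with $\varphi'$ near the identity and $Q'$ near $Q$. Since $Q$ has rank $m$, we have $Q'=QB$ for the near-identity matrix $B=I+Q^T(QQ^T)^{-1}(Q'-Q)$. The substitution $W\mapsto WB$ preserves $\mathcal M_r$. It turns the loss into $\|\varphi(W-Q)\|^2$, where $\varphi(A)=\varphi'(AB)$.

Finally, $\mu$ is continuous and maps onto $\mathcal M_r$. Every preimage of a non-global local minimum is therefore a non-global local minimum of $\ell\circ\mu$. ∎
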